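# Multi-thresholding Good Arm Identification When No Good Arm Exists: The Limits of Pooling Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the multi-thresholding good arm identification problem of Jiang, Hashima, Hatano and Takimoto in the case where every arm must be rejected. Each of $K$ arms returns an $M$-dimensional reward vector whose coordinates are $\sigma$-subgaussian with unknown dependence, and arm $i$ misses its thresholds by a gap $g_i$. The known upper bound is of order $\sum_i\sigma^2g_i^{-2}\ln(1/\delta)$. We prove that the smallest possible coefficient of $\ln(1/\delta)$, over all algorithms and all instances with these gaps, is
$$(1+o(1))\sum_{i=1}^K\frac{\sigma}{g_i\sqrt{2\ln M}}\qquad(M\to\infty).$$
This is linear in the inverse gaps, and independent Gaussian rewards attain it. We also determine the optimal coefficient up to universal constants for every instance in two classes: arbitrary $(\sigma/2)$-subgaussian rewards with gaps at most $\sigma$, and nonnegatively correlated Gaussian rewards of variance $\sigma^2$. One algorithm attains all the upper bounds.

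## 1 Introduction

Thresholding bandits ask which arms have a mean reward above a given level. The question has been studied with a *fixed budget* [2] and with *fixed confidence* [3]. In the latter setting, the player minimizes the expected number of pulls while erring with probability at most $\delta$. For one Gaussian objective of known variance, certifying that no arm is good costs $\sum_i2\sigma^2g_i^{-2}\ln(1/\delta)$ pulls to first order [4, 5].

Jiang et al. [1] introduced Multi-Thresholding Good Arm Identification (MTGAI), where a good arm must meet $M$ thresholds. They assume that each objective is subgaussian and leave the joint law unrestricted. Their algorithm MultiTUCB deletes an arm once a single objective is significantly below its threshold. When no arm is within $\epsilon$ of being good, their upper bound has leading term $\sum_i4\sigma^2(g_i-\epsilon)^{-2}\ln(1/\delta)$. Their lower bound does not match it, and they list both this case and high-dimensional feedback as future work.

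Two examples suggest that testing one objective at a time wastes information.

**Example 1 (Calibration).** A miscalibrated machine may be slightly out of tolerance on hundreds of measurements. Each gives weak evidence, although one inspection reveals all of them.

**Example 2 (Competing requirements).** A device may save energy exactly when it is slow. Its latency and energy use are both noisy, but a weighted sum of them can show quickly that the two targets are not both met.

If the objectives are known to be independent Gaussians, their squared violations add up, and $M$ objectives can save a factor $M$ [8]. An MTGAI algorithm has no such promise. Even when the observations look independent, it must allow for rare rounds in which all objectives move together. We determine how much pooling remains possible.

Our contributions are the following.

1. We prove a lower bound for every instance without an $\epsilon$-good arm, at every confidence level (Theorem 4). Its leading term for large $M$ is $\sum_i\sigma\ln(1/\delta)/(g_i\sqrt{2\ln M})$.
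2. We give an algorithm, MultiTPool, that is correct in the whole model and attains this term, including its constant, on independent Gaussian instances (Theorems 1–3).
3. When the rewards are $(\sigma/2)$-subgaussian, we give matching bounds for arbitrary laws and arbitrary dependence. They involve only means and covariances (Theorem 5).
4. For Gaussian rewards of variance $\sigma^2$ with nonnegative correlations, we give matching bounds with constants independent of $M$ (Theorem 6). An arm with $s$ independent objectives, each violated by $g\le\sigma$, has optimal coefficient of order $\sigma\big/\big(g\sqrt{\ln(1+s^2g^2/\sigma^2)}\big)$.

The main difficulty in the lower bounds is to construct a good arm that is close to the true arm and has *exactly the same* subgaussian constant. We remove a little mass from the true law, or from a tilted version of it, and put the mass back one coordinate at a time.

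### 1.1 Other Related Work

**Good arm identification.** Degenne and Koolen [5] treat problems with several correct answers in exponential families. Li and Cheung [6] give finite-confidence bounds for one objective. Katz-Samuels and Scott [7] study feasibility of vector-valued arms with a fixed budget. Xue et al. [8] quantify the gain from additional objectives under known independent Gaussian noise. The role of infima of Kullback–Leibler divergences is well understood in general [9, 10, 11]. Our task is to evaluate this infimum in the model of [1]. Alternatives that add a rare extreme outcome are familiar from bounded scalar bandits [12].

**Testing by betting.** The ingredients of our deletion rule are standard. Averages of e-values are valid under any dependence [13]; see [14] for a recent sequential use. The e-values of one-sided subgaussian laws are characterized in [15]. The closest work to our linear scores is [16]. It bets on linear combinations of bounded or jointly Gaussian coordinates and studies mean–variance growth rates. Our null hypothesis constrains only the marginal tails, which leads to the logarithmic factors below.

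**Gaussian second moments.** Theorem 6 uses the second moment of a Gaussian mixture, as in minimax detection [17]. A comparison of this quantity with testing affinity, through a reverse Hölder inequality, appears in [18]. Our Lemma 1 is an inequality of the same kind. We derive it from a theorem of Chen [19] and claim no novelty for it.

## 2 Preliminaries

We first collect the tools and then state the problem.

**Definition 1 ($s$-subgaussian).** A real random variable $U$ is $s$-subgaussian if $\mathbb Ee^{\lambda(U-\mathbb EU)}\le e^{\lambda^2s^2/2}$ for all $\lambda\in\mathbb R$.

We use the following standard facts.

- Such a variable has variance at most $s^2$, and each of its tails at distance $t$ from the mean is at most $e^{-t^2/(2s^2)}$.
- Convex combinations of $s$-subgaussian variables are $s$-subgaussian. For independent sums, the squared constants add.
- The expected maximum of $N$ centered $s$-subgaussian variables is at most $s\sqrt{2\ln N}$, under any dependence.
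- A Bernoulli$(p)$ variable is $\frac12$-subgaussian. For $p\le\frac12$ it is also $(2\ln(1/p))^{-1/2}$-subgaussian, by the Kearns–Saul inequality [20].

**Proposition 1 (Chen [19, Theorem 1]).** *Let $X$ be a centered Gaussian vector and let $F$ be convex and Lipschitz. Then $s\mapsto s^{-1}\ln\mathbb Ee^{sF(X)}$, with value $\mathbb EF(X)$ at $s=0$, is convex on $\mathbb R$.*

The player knows $\sigma>0$, thresholds $\xi\in\mathbb R^M$, an accuracy $\epsilon>0$ and a confidence $\delta\in(0,\frac12)$. A pull of arm $i$ returns a fresh vector $z\in\mathbb R^M$ with mean $\mu_i$ and $\sigma$-subgaussian coordinates. The gap of the arm is $g_i=\max_m(\xi_m-\mu_i^{(m)})$. The arm is *good* if $g_i\le0$ and *$\epsilon$-good* if $g_i\le\epsilon$. An instance is *negative* if it has no $\epsilon$-good arm.

An algorithm is *$(\delta,\epsilon)$-successful* if, on every instance, it stops almost surely and satisfies the following with probability at least $1-\delta$. It returns an $\epsilon$-good arm when a good arm exists, and it returns $\bot$ when the instance is negative.

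Rewards may be unbounded, as in the definition of the arm distributions and the Gaussian experiments of [1]. We do not impose the normalization to $[0,1]$ that also appears there. Theorem 4 remains valid if thresholds and means are restricted to $[0,1]^M$.

We work with the standardized shortfall $Y=(\xi-z)/\sigma$, whose law for arm $i$ is $P_i$. A law on $\mathbb R$ is *safe* if it is $1$-subgaussian with mean at most $0$. The good arms are exactly the laws with safe marginals. When one arm is fixed, we drop its index.

| Symbol | Meaning |
|---|---|
| $v,\ \Sigma$ | mean vector and covariance matrix of $Y\sim P$ |
| $\gamma$ | $\max_mv_m=g/\sigma$ |
| $\mathcal G$ | laws on $\mathbb R^M$ whose marginals are all safe |
| $I(P)$ | $\inf_{Q\in\mathcal G}\mathrm{KL}(P\Vert Q)$ |
| $T_{\rm stop}$ | total number of pulls |
| $T^*$ | infimum, over families of successful algorithms, of $\limsup_{\delta\to0}\mathbb E[T_{\rm stop}]/\ln(1/\delta)$ on the given instance |

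## 3 Multi-thresholding pooling algorithm

The algorithm turns each reward vector into a score that combines the objectives. It then multiplies these scores over time.

**Definition 2 (Scores).** For a measure $\nu$ on $[M]\times[0,\infty)$, let
$$f_\nu(y)=\int e^{\lambda y_m-\lambda^2/2}\,d\nu(m,\lambda).$$
We call $f_\nu$ an *exponential score* if $\nu$ is a finitely supported probability measure. For a probability vector $w\in\mathbb R^M$ and $\lambda\in(0,1]$, the *linear score* is
$$f_{w,\lambda}(y)=\frac{\max\{1+\lambda\langle w,y\rangle,\ 1/2\}}{1+2\lambda^2e^{-1/(8\lambda^2)}}.$$

**Proposition 2.** *Every score $f$ satisfies $\mathbb E_Qf\le1$ for all $Q\in\mathcal G$.*

The proof is in Appendix A.1.

Fix a list of scores $f_1,f_2,\dots$ containing all those with rational parameters. Arrange it so that $f_{2l}$ is the linear score with uniform $w$ and $\lambda=2^{-l}$. Let $y_{s,i}$ be the $s$-th shortfall of arm $i$, and let $\hat g_{n,i}$ be the gap computed from its first $n$ rewards.

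> **Algorithm 1: MultiTPool**
>
> Set $\mathcal A=[K]$. Cycle through the arms $i\in\mathcal A$ and do the following.
>
> 1. Pull $i$, and let $n$ be its number of pulls.
> 2. If $\hat g_{n,i}+\sigma\sqrt{2\ln(2Kn(n+1)/\delta)/n}\le\epsilon$, output $i$ and stop.
> 3. If $\prod_{s\le n}f_j(y_{s,i})\ge2j(j+1)/\delta$ for some $j$, delete $i$ from $\mathcal A$.
> 4. If $\mathcal A=\emptyset$, output $\bot$ and stop.

Step 3 is a finite check, because every score is at most $\max\{1+\|y\|_\infty,e^{\|y\|_\infty^2/2}\}$. The algorithm serves to show that the lower bounds are attainable. We do not claim that it is computationally efficient.

### 3.1 Upper Bounds with Expectation

We begin with correctness.

**Theorem 1.** *MultiTPool is $(\delta,\epsilon)$-successful.*

**Theorem 2.** *For each arm $i$, let $j_i$ be an index with $G_i:=\mathbb E_{P_i}\ln f_{j_i}>0$. Then*
$$\mathbb E[T_{\rm stop}]\le\sum_{i=1}^K\left(\frac{\ln(2j_i(j_i+1)/\delta)}{G_i}+\frac{\mathbb E_{P_i}(\ln f_{j_i})_+^2}{G_i^2}\right).$$

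Both are proved in Appendix A.1. The relevant rate is therefore $G(P)=\sup_j\mathbb E_P\ln f_j$. By dominated convergence, this is also the supremum over all scores. We bound it using two quantities.

**Definition 3.** Let $\ell(x)=\sqrt{\ln(e/x)}$ and suppose $0<\gamma\le1$. For a probability vector $w$, put $\Delta_w=\langle w,v\rangle$ and $V_w=w^\top\Sigma w$. Define
$$H_w(P)=\max\left\{\frac{V_w}{\Delta_w^2},\ \frac{\ell(\Delta_w)}{\Delta_w}\right\},\qquad H(P)=\inf_{w:\Delta_w>0}H_w(P).$$

**Definition 4.** For $P=N(v,\Sigma)$, where $\Sigma$ has unit diagonal, let
$$\mathcal L(\nu)=\int e^{\lambda v_m/2}\,d\nu(m,\lambda),\qquad\mathcal E(\nu)=\iint e^{\lambda\lambda'\Sigma_{mm'}}\,d\nu(m,\lambda)\,d\nu(m',\lambda').$$
Define $\Gamma(P)=\sup_\nu\ln\big(\mathcal L(\nu)^2/\mathcal E(\nu)\big)$, over finitely supported probability measures $\nu$.

Section 5 evaluates $\Gamma$ for independent objectives.

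**Theorem 3.** *Let $\gamma>0$.*

1. *Always $G(P)\ge\gamma^2/2$.*
2. *If $\gamma\le1$, then $G(P)\ge1/(12H(P))$.*
3. *If $P$ is Gaussian with unit variances, then $G(P)\ge\Gamma(P)$.*
4. *If $P=N(\gamma\mathbf 1,\mathrm{Id})$, then for every $\eta\in(0,1)$,*
$$G(P)\ge(1-\eta)\gamma\sqrt{2\ln M}-M^{-\eta^2}/\eta.$$

**Proof sketch of Theorem 3.** For part 4, write $Y=\gamma\mathbf 1+X$. The average of $e^{\lambda X_m-\lambda^2/2}$ over the objectives stays close to $1$ until $\lambda$ approaches $\sqrt{2\ln M}$, as in the random energy model [21]. One pull therefore multiplies the evidence by about $e^{\lambda\gamma}$. Appendix A.2 proves all four parts.

**Corollary 1.** *On a negative instance, MultiTPool has the following guarantees.*

1. *$\displaystyle\limsup_{\delta\to0}\frac{\mathbb E[T_{\rm stop}]}{\ln(1/\delta)}\le\sum_i\frac1{G(P_i)}$.*
2. *Let $w$ be uniform. Suppose every arm has $\gamma\le1$ and $\Delta_w>0$, and write $\bar H_i=H_w(P_i)$. Then for every $\delta$,*
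$$\mathbb E[T_{\rm stop}]\le24\sum_i\bar H_i\left(\ln\frac1\delta+2\ln\log_2(8\bar H_i)+4\right).$$

Part 2 shows that the nearly linear dependence on the inverse gaps already occurs at fixed confidence.

## 4 Lower Bound

Let $d_\delta=(1-2\delta)\ln\frac{1-\delta}\delta$, the binary relative entropy between $1-\delta$ and $\delta$. Note that $d_\delta/\ln(1/\delta)\to1$.

Throughout this section, the instance is negative and the algorithm is any $(\delta,\epsilon)$-successful one. The lower bounds also hold for $\epsilon=0$. We start from the usual change of measure [9].

**Proposition 3.** $\mathbb E[T_{\rm stop}]\ge d_\delta\sum_i1/I(P_i)$.

Our first bound makes no assumption beyond the model.

**Theorem 4 (Every instance).**
$$\mathbb E[T_{\rm stop}]\ge d_\delta\sum_{i=1}^K\frac1{\gamma_i\sqrt{2\ln(M+1)}+6\gamma_i+\gamma_i^2/2}.$$

**Proof sketch of Theorem 4.** To repair one objective, we discard a fraction of about $\gamma t$ of the mass at shortfall $t$ and put it back near the threshold. The same discarded mass can serve all objectives. The cost is thus governed by the largest coordinate of the noise, and not by a sum over coordinates. The details are in Appendix A.3.

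**Theorem 5 (Conservative $\sigma$).** *Suppose all reward coordinates are $(\sigma/2)$-subgaussian and all $g_i\le\sigma$. Then*
$$\mathbb E[T_{\rm stop}]\ge\frac{d_\delta}{300}\sum_iH(P_i).$$

**Theorem 6 (Gaussian rewards).** *Suppose each arm is Gaussian, with all variances equal to $\sigma^2$ and all correlations nonnegative. Then*
$$\mathbb E[T_{\rm stop}]\ge\frac{d_\delta}{20}\sum_i\frac1{\Gamma(P_i)}.$$

The proofs are in Appendices A.4 and A.5. These hypotheses describe the true instance. The algorithm must still be correct on the whole model.

**Discussion on the tightness of the bounds.** All three lower bounds are matched by MultiTPool.

**Corollary 2.** *Fix gaps $g_1,\dots,g_K>\epsilon$. Over all instances with these gaps,*
$$\max T^*=\sum_i\frac{2\sigma^2}{g_i^2},\qquad\inf T^*=(1+o(1))\sum_i\frac\sigma{g_i\sqrt{2\ln M}}\quad(M\to\infty).$$
*For each instance covered by Theorem 5,*
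$$\tfrac1{300}\sum_iH(P_i)\le T^*\le12\sum_iH(P_i).$$
*For each instance covered by Theorem 6,*
$$\tfrac1{20}\sum_i\Gamma(P_i)^{-1}\le T^*\le\sum_i\Gamma(P_i)^{-1}.$$

**Proof.** Corollary 1 and Theorem 3 give all the upper bounds. For the infimum, use part 4 of Theorem 3, and let $M\to\infty$ and then $\eta\to0$. Theorems 4–6 give all the lower bounds except the one for the maximum. For that one, let all coordinates of $Y$ equal a single $N(\gamma,1)$ variable. Shifting its mean to zero gives $I(P)\le\gamma^2/2$, and Proposition 3 applies. ∎

Thus, for small $\epsilon$, the bound of [1] is within a factor of about two of the best bound that depends on the gaps alone. On individual instances its dependence on the inverse gaps can be reduced from quadratic to linear, and Theorem 4 gives the exact limit of this improvement.

## 5 Examples

For independent Gaussian objectives, the complexity reduces to one scalar equation.

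**Proposition 4.** *Let $P=N(v,\mathrm{Id})$ with $0<\gamma\le1$, and let $A$ be the unique positive solution of*
$$A=\sum_{m:v_m>0}v_m^2e^{-A^2/v_m^2}.$$
*Then $A/4\le\Gamma(P)\le5A/4$. If $s$ coordinates of $v$ equal $\gamma$ and the others are nonpositive, then*
$$\frac\gamma{\sqrt3}\sqrt{\ln(1+s^2\gamma^2)}\le A\le\gamma\sqrt{\ln(1+s^2\gamma^2)}.$$

The proof is in Appendix A.6. The table gives the optimal coefficient per arm when $v=\gamma\mathbf 1$ and $\gamma\le1$. The bound of [1] is at least $4/\gamma^2$ in every row.

| Noise $Y-v$ | $T^*/K$ |
|---|---|
| Identical $N(0,1)$ coordinates | $2/\gamma^2$ |
| Independent $N(0,1)$ coordinates | $\Theta\big(1/(\gamma\sqrt{\ln(1+M^2\gamma^2)})\big)$ |
| Independent $N(0,\frac14)$ coordinates | $\Theta\big(\max\{1/(M\gamma^2),\ \ell(\gamma)/\gamma\}\big)$ |
| $(Z,-Z)$ with $Z\sim N(0,\frac14)$ and $M=2$ | $\Theta(\ell(\gamma)/\gamma)$ |
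| No noise | $\Theta(\ell(\gamma)/\gamma)$ |

A player promised independent $N(0,1)$ noise has coefficient $2/(M\gamma^2)$. By the second row, this promise is worth only a constant factor while $M\le1/\gamma$. Beyond that point, a player without the promise gains only the square root of a logarithm from further objectives.

The table also shows that less noise can require more pulls. For large $M$, the noiseless arm is harder to reject than the independent $N(0,1)$ arm, by a factor of order $\ell(\gamma)\sqrt{\ln M}$. Noise that already saturates the subgaussian bound leaves less room for an unseen compensating event.

## 6 Conclusion

We determined how far the bound for MTGAI without a good arm can be improved. For given gaps, the optimal coefficient of $\ln(1/\delta)$ ranges from $\sum_i2\sigma^2/g_i^2$ down to $(1+o(1))\sum_i\sigma/(g_i\sqrt{2\ln M})$. For two broad classes, we located each instance in this range up to universal constants.

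We do not have a matching instance-wise formula outside these classes, for example for negatively correlated Gaussians of variance exactly $\sigma^2$. Our bounds match as $\delta\to0$, and the finite-confidence cost of learning which objectives to pool remains open.

## A Proofs of the Theoretical Results

For $X\sim N(0,\Sigma)$ and nonnegative $\varphi$, we repeatedly use the shift identity
$$\mathbb E\big[e^{\langle a,X\rangle}\varphi(X)\big]=e^{a^\top\Sigma a/2}\,\mathbb E\varphi(X+\Sigma a).\tag{1}$$

### A.1 Proofs of Proposition 2 and Theorems 1 and 2

**Proof of Proposition 2.** For a safe coordinate and $\lambda\ge0$, we have $\mathbb Ee^{\lambda Y_m-\lambda^2/2}\le1$. This covers exponential scores.

For a linear score, let $U=\langle w,Y-\mathbb E_QY\rangle$. It is centered and $1$-subgaussian, and $U\ge\langle w,Y\rangle$. Hence the numerator of the score has expectation at most
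$$1+\mathbb E\left(-\lambda U-\tfrac12\right)_+\le1+\int_{1/2}^\infty2t\,e^{-t^2/(2\lambda^2)}dt=1+2\lambda^2e^{-1/(8\lambda^2)}.\qquad∎$$

**Proof of Theorem 1.** Give each arm its own infinite sequence of rewards.

Suppose $g_i>\epsilon$, and apply the subgaussian tail bound to a coordinate attaining $g_i$. The condition of Step 2 holds at pull $n$ with probability at most $\delta/(2Kn(n+1))$. Summing over $i$ and $n$, the probability of returning such an arm is at most $\delta/2$.

For a fixed good arm, each product in Step 3 is a nonnegative supermartingale by Proposition 2. By Ville's inequality, this arm is deleted with probability at most $\sum_j\delta/(2j(j+1))=\delta/2$. The two bounds give the error guarantee.

It remains to show that no arm is pulled infinitely often. If $g_i<\epsilon$, the law of large numbers eventually triggers Step 2. If $g_i>0$, it eventually triggers Step 3: take $\nu$ to be a point mass at a coordinate attaining $\gamma_i$ and a rational $\lambda\in(0,2\gamma_i)$. Since $\epsilon>0$, these cases cover all arms. ∎

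**Proof of Theorem 2.** Let $N_i$ be the first $n$ at which $\sum_{s\le n}\ln f_{j_i}(y_{s,i})$ exceeds $\ln(2j_i(j_i+1)/\delta)$. Then $T_{\rm stop}\le\sum_iN_i$.

Lorden's inequality [22] states that a random walk with increments distributed as $U$, where $\mathbb EU>0$, has expected overshoot at most $\mathbb EU_+^2/\mathbb EU$ over any nonnegative level. Together with Wald's identity, it bounds $\mathbb EN_i$ by the $i$-th summand. ∎

### A.2 Proofs of Theorem 3 and Corollary 1

**Lemma 1.** *Let $X\sim N(0,\Sigma)$ and let $\ln f$ be convex and Lipschitz. For every $x\in\mathbb R^M$,*
$$\mathbb E\ln f(X+x)\ge2\ln\mathbb Ef(X+x/2)-\tfrac12\ln\mathbb Ef(X)^2,\tag{2}$$
$$\mathbb Ef(X+x)^{-2}\le\big(\mathbb Ef(X)^2\big)^3\big(\mathbb Ef(X+x/4)\big)^{-8}.\tag{3}$$
*If $\mathbb Ef(X)=1$, then for every $\eta>0$,*
$$\mathbb E\ln f(X)\ge-\eta^{-1}\ln\mathbb Ef(X)^{1+\eta}.\tag{4}$$

**Proof.** Let $\Lambda(s,x)=s^{-1}\ln\mathbb Ef(X+x)^s$, with $\Lambda(0,x)=\mathbb E\ln f(X+x)$. Apply Proposition 1 to $\ln f(x+\cdot)+\langle a,\cdot\rangle$. By (1), the function
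$$s\mapsto\Lambda(s,x+s\Sigma a)+s\,a^\top\Sigma a/2$$
is convex. If $\Sigma$ is invertible, $\Lambda$ is therefore convex on every line along which $s$ varies. The singular case follows by replacing $\Sigma$ with $\Sigma+t\,\mathrm{Id}$ and letting $t\to0$.

The three claims now follow, respectively, from
$$\begin{aligned}
\Lambda(1,x/2)&\le\tfrac12\Lambda(0,x)+\tfrac12\Lambda(2,0),\\
\Lambda(1,x/4)&\le\tfrac14\Lambda(-2,x)+\tfrac34\Lambda(2,0),\\
\Lambda(1,0)&\le\tfrac\eta{1+\eta}\Lambda(0,0)+\tfrac1{1+\eta}\Lambda(1+\eta,0).
\end{aligned}$$
For (4) we also use $\mathbb Ef(X)^{1+\eta}\ge1$. ∎

**Proof of Theorem 3.**

*Part 1.* Take $\nu$ to be the point mass at $(m,\gamma)$, where $v_m=\gamma$.

*Part 2.* Fix $w$ with $\Delta_w>0$, and let
$$0<\lambda\le\lambda_w:=\tfrac14\min\{\Delta_w/V_w,\ 1/\ell(\Delta_w)\}=\frac1{4H_w\Delta_w}.$$
Then $\lambda\le\frac14$, and
$$\lambda^2(V_w+\Delta_w^2)\le\lambda\Delta_w/2,\qquad e^{-1/(8\lambda^2)}\le\Delta_w^2/e^2.$$
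For all real $x$ we have $\ln\max\{1+x,\frac12\}\ge x-x^2$. Hence
$$\mathbb E\ln f_{w,\lambda}\ge\lambda\Delta_w-\lambda^2(V_w+\Delta_w^2)-2\lambda^2e^{-1/(8\lambda^2)}\ge\lambda\Delta_w/3.\tag{5}$$
Take $\lambda=\lambda_w$ and optimize over $w$.

*Part 3.* By (1), $\mathbb Ef_\nu(X+v/2)=\mathcal L(\nu)$ and $\mathbb Ef_\nu(X)^2=\mathcal E(\nu)$. The latter is at least $1$, because $\mathbb Ef_\nu(X)=1$. The function $\ln f_\nu$ is convex and Lipschitz, so (2) gives $\mathbb E_P\ln f_\nu\ge\ln(\mathcal L(\nu)^2/\mathcal E(\nu))$.

*Part 4.* Let $\lambda=(1-\eta)\sqrt{2\ln M}$ and $f(y)=M^{-1}\sum_me^{\lambda y_m-\lambda^2/2}$. Put $W_m=e^{\lambda X_m-\lambda^2/2}$. Symmetry, subadditivity of $t^\eta$, independence and Jensen's inequality give
$$\begin{aligned}
\mathbb Ef(X)^{1+\eta}=\mathbb E[W_1f(X)^\eta]
&\le M^{-\eta}\,\mathbb EW_1^{1+\eta}+\mathbb E\Big(\frac1M\sum_{m\ge2}W_m\Big)^\eta\\
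&\le M^{-\eta+\eta(1+\eta)(1-\eta)^2}+1\le M^{-\eta^2}+1.
\end{aligned}$$
Since $\ln f(X+\gamma\mathbf 1)=\lambda\gamma+\ln f(X)$, inequality (4) finishes the proof. ∎

**Proof of Corollary 1.** Part 1 follows from Theorem 2 by first letting $\delta\to0$ and then optimizing the indices.

For part 2, fix an arm and choose $l$ with $\lambda=2^{-l}\in(\lambda_w/2,\lambda_w]$. Then $l\le\log_2(8\bar H_i)$, and (5) gives $G_i\ge1/(24\bar H_i)$. Moreover,
$$\mathbb E(\ln f_{w,\lambda})_+^2\le\lambda^2(V_w+\Delta_w^2)\le\tfrac32G_i.$$
Apply Theorem 2 with $j_i=2l$, using $2j_i(j_i+1)\le12l^2$ and $\ln12+\frac32<4$. ∎

### A.3 Proofs of Proposition 3 and Theorem 4

**Proof of Proposition 3.** Replace $P_i$ by any $Q\in\mathcal G$ with $\mathrm{KL}(P_i\Vert Q)<\infty$. The output $\bot$ has probability at least $1-\delta$ before the change and at most $\delta$ after it. Let $T_i$ be the number of pulls of arm $i$. The chain rule and data processing, applied up to time $t$ with $t\to\infty$, give
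$$\mathbb E[T_i]\,\mathrm{KL}(P_i\Vert Q)\ge d_\delta.$$
Optimize over $Q$ and sum over $i$. ∎

It remains to bound $I(P)$ from above. We use the fact that if $Q\ge hP$ as measures, with $h>0$, then $\mathrm{KL}(P\Vert Q)\le\mathbb E_P\ln(1/h)$.

**Lemma 2 (Joining the marginals).** *Let $Q_0$ be a measure on $\mathbb R^M$. If each marginal $Q_0^{(m)}$ is at most some safe law $R_m$, then some $Q\in\mathcal G$ satisfies $Q\ge Q_0$.*

**Proof.** Let $p=1-Q_0(\mathbb R^M)$. If $p=0$, take $Q=Q_0$. Otherwise take
$$Q=Q_0+p\bigotimes_m\frac{R_m-Q_0^{(m)}}p,$$
whose marginals are the $R_m$. ∎

**Lemma 3 (Completing one marginal).** *Let $R$ be a $1$-subgaussian law with mean $r>0$. Let $\pi\le R$ be a measure of mass $1-p$ whose first moment $a=\int t\,d\pi(t)$ satisfies $|a|\le r$. Suppose that*
$$\int e^{\lambda t}d\pi(t)\le e^{\lambda^2/2}\qquad\text{for all }\lambda\ge1.$$
*Then $e^{-2p-4r}\pi$ is at most some safe law of mean zero.*

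**Proof.** Let $\phi(x)=e^x-1-x\ge0$ and $\psi(\lambda)=e^{\lambda^2/2}-1\ge\lambda^2/2$.

First let $\lambda\le1$, which includes all negative $\lambda$. Using $\pi\le R$ and $\phi(x)\le\frac12x^2e^{x_+}$,
$$\int\phi(\lambda t)\,d\pi\le\int\phi(\lambda t)\,dR\le e^{\lambda r}\psi(\lambda)+\phi(\lambda r)\le e^r(1+r^2)\psi(\lambda)\le e^{2r}\psi(\lambda).$$
For $\lambda\ge1$, the hypothesis gives
$$\int\phi(\lambda t)\,d\pi\le\psi(\lambda)+p+\lambda r\le(1+2p+2r)\psi(\lambda).$$

Let $\pi'$ be $\pi$ plus an atom of mass $|a|$ at $-\operatorname{sgn}(a)$. Its first moment is zero. Since $\phi(\pm\lambda)\le2(\cosh\lambda-1)\le2\psi(\lambda)$, for every real $\lambda$ we have
$$\int\phi(\lambda t)\,d\pi'\le(e^{2p+2r}+2r)\psi(\lambda)\le e^{2p+4r}\psi(\lambda).$$

The measure $e^{-2p-4r}\pi'$ has mass at most $e^{-4r}(1+r)\le1$. Put the missing mass at $0$ and call the resulting law $\bar R$. It has mean zero, and
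$$\int e^{\lambda t}d\bar R=1+\int\phi(\lambda t)\,d\bar R\le e^{\lambda^2/2}\qquad\text{for all }\lambda.\qquad∎$$

**Proof of Theorem 4.** Fix an arm and a coordinate $m$ with $r:=v_m>0$. Write $U=Y_m$, let $R$ be its law, and define
$$h_m(t)=\exp\big(-r(t-r/2)_+\big),\qquad\pi=h_mR.$$
We check the hypotheses of Lemma 3. For every $\lambda$,
$$\int e^{\lambda t}d\pi\le e^{r^2/2}\,\mathbb Ee^{(\lambda-r)U}\le e^{r^2/2+(\lambda-r)r+(\lambda-r)^2/2}=e^{\lambda^2/2}.$$
Mass is removed only at positive values, so $a\le r$. We also have $\mathbb E(U-r)_+=\mathbb E(U-r)_-\le\frac12$. There are two cases.

- If $r\le1$, then $p\le r\,\mathbb E(U-r/2)_+\le r$, and $r-a=\mathbb E[(1-h_m(U))U]\le r\,\mathbb EU^2\le2r$.
- If $r>1$, then $p\le1<r$, and $a\ge-\mathbb EU_-\ge-\frac12$.

In both cases $p\le r$ and $|a|\le r$. By Lemma 3, $e^{-6r}\pi$ is at most a safe law of mean zero.

Now set
$$Q_0(dy)=e^{-6\gamma}\min_{m:v_m>0}h_m(y_m)\,P(dy).$$
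If $v_m>0$, the $m$-th marginal of $Q_0$ is at most the safe law just constructed. If $v_m\le0$, it is at most the $m$-th marginal of $P$, which is safe. Lemma 2 gives $Q\in\mathcal G$ with $Q\ge Q_0$. Therefore
$$\begin{aligned}
I(P)&\le6\gamma+\mathbb E\max_{m:v_m>0}v_m(Y_m-v_m/2)_+\\
&\le6\gamma+\gamma^2/2+\gamma\,\mathbb E\max_m(Y_m-v_m)_+\\
&\le6\gamma+\gamma^2/2+\gamma\sqrt{2\ln(M+1)}.
\end{aligned}$$
Proposition 3 completes the proof.

The alternative arm has mean reward $\max\{\mu_i,\xi\}$ coordinatewise. This lies in $[0,1]^M$ whenever $\mu_i$ and $\xi$ do. ∎

### A.4 Proof of Theorem 5

Write $H=H(P)$. By Proposition 3, it suffices to prove $I(P)\le300/H$. The coordinates of $Y$ are now $\frac12$-subgaussian.

Suppose first that $H<256$. Let $B$ be an independent Bernoulli$(\frac23)$ variable, and let $Q$ be the law of $Y-\frac32B\mathbf 1$. Its means are at most $\gamma-1\le0$, and its squared subgaussian constants are at most $\frac14+\frac9{16}<1$. Since $Q\ge P/3$, we get $I(P)\le\ln3\le300/H$.

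Now let $H\ge256$ and put $b=\ell(1/H)=\sqrt{\ln(eH)}$.

**Step 1: a small tilt makes all means small.** Let
$$\mathcal C=\{h\in L^2(P):\ \mathbb Eh=0,\ |h|\le\tfrac14,\ \mathbb Eh^2\le4/H\}.$$
We claim that for every probability vector $w$, some $h\in\mathcal C$ satisfies
$$\mathbb E[(1+h)\langle w,Y\rangle]\le16b/H.\tag{6}$$
If $\Delta_w\le16b/H$, take $h=0$.

Otherwise $\ell(\Delta_w)\le b$, so $\ell(\Delta_w)/\Delta_w<H$. The definition of $H$ then forces
$$V_w\ge H\Delta_w^2\ge256b^2/H.$$
Let $U=\langle w,Y\rangle-\Delta_w$, and let $\bar U$ be $U$ clipped to $[-b,b]$. From $\mathbb P(|U|>t)\le2e^{-2t^2}$ we get
$$\mathbb E[U^2\mathbf 1_{\{|U|>b\}}]\le(2b^2+1)e^{-2b^2}\le3b^2/H\le V_w/2.$$
Hence $\mathbb E[U\bar U]\ge V_w/2$.

Take $h=-c(\bar U-\mathbb E\bar U)$, where $c=2\Delta_w/V_w\le1/(8b)$. Then $|h|\le\frac14$ and $\mathbb Eh^2\le c^2V_w\le4/H$. The left side of (6) equals $\Delta_w-c\,\mathbb E[U\bar U]\le0$. This proves the claim.

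The set $\mathcal C$ is convex and weakly compact, so $\{\mathbb E[(1+h)Y]:h\in\mathcal C\}$ is a compact convex subset of $\mathbb R^M$. By the minimax theorem, a single $h\in\mathcal C$ satisfies (6) for all $w$. Thus all means of $P'=(1+h)P$ are at most $16b/H$. Also,
$$\mathrm{KL}(P\Vert P')\le\mathbb E[-h+h^2]\le4/H.$$

**Step 2: the tilt leaves room in the tails.** Let $U,U'$ be independent copies of one coordinate. Jensen's inequality and $1+h\le\frac54$ give
$$\mathbb E_{P'}e^{\lambda(U-\mathbb E_{P'}U)}\le\mathbb E_{P'\otimes P'}\cosh\big(\lambda(U-U')\big)\le1+\tfrac{25}{16}(e^{\lambda^2/4}-1)\le e^{25\lambda^2/64}.$$
So the squared subgaussian constants of $P'$ are at most $25/32$.

**Step 3: a rare shift removes the remaining means.** Let $Y'\sim P'$, and let $B$ be an independent Bernoulli$(p)$ variable with $p=64/H\le\frac14$. Let $Q$ be the law of $Y'-\frac b4B\mathbf 1$. Its means are nonpositive. Its squared subgaussian constants are at most
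$$\frac{25}{32}+\frac{b^2}{32\ln(1/p)}\le1,$$
because $\ln(eH)\le7\ln(H/64)$ for $H\ge256$. Hence $Q\in\mathcal G$. Since $Q\ge(1-p)P'$,
$$I(P)\le4/H-\ln(1-p)\le4/H+\tfrac43p\le90/H.\qquad∎$$

### A.5 Proof of Theorem 6

Write $\Gamma=\Gamma(P)$, let $X\sim N(0,\Sigma)$, and let $\Sigma_m$ be the $m$-th column of $\Sigma$. We show that $I(P)\le20\Gamma$.

**Step 1: an extremal mixture.** Any measure $\nu$ with $\mathcal E(\nu)\le1$ satisfies
$$\nu(\{m\}\times[t,\infty))\le e^{-t^2/2}\qquad(t\ge0).$$
By this tail bound and lower semicontinuity of $\mathcal E$, the set of such measures is weakly compact, and $\mathcal L$ is continuous on it. Let $\nu$ maximize $\mathcal L$ on this set.

The ratio $\mathcal L^2/\mathcal E$ is invariant under scaling. By truncation and discretization, finitely supported measures give the same supremum. Hence $\mathcal E(\nu)=1$ and $\mathcal L(\nu)=e^{\Gamma/2}$.

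Let $f=f_\nu$. It is finite, positive, log-convex and nondecreasing in each coordinate, and $\mathbb Ef(X)^2=1$.

Add an atom of mass $t$ at $(m,\lambda)$ to $\nu$. The inequality $\mathcal L^2\le e^\Gamma\mathcal E$ holds for all $t\ge0$, with equality at $t=0$. Comparing derivatives at $t=0$ gives
$$\mathbb Ef(X+\lambda\Sigma_m)=\int e^{\lambda\lambda'\Sigma_{mm'}}d\nu(m',\lambda')\ge e^{(\lambda v_m-\Gamma)/2}\qquad(\lambda\ge0).$$

Apply (3) to the restrictions of $\nu$ to bounded sets. The corresponding functions increase to $f$ and have second moments at most $1$. By monotone convergence,
$$k_m(\lambda):=\mathbb Ef(X+\lambda\Sigma_m)^{-2}\le\big(\mathbb Ef(X+\lambda\Sigma_m/4)\big)^{-8}\le e^{4\Gamma-\lambda v_m}\qquad(\lambda\ge0).\tag{7}$$

**Step 2: a Gaussian shift.** Let $u$ maximize $\langle u,v\rangle-\frac12u^\top\Sigma u$ over $\{u\ge0:\|u\|_1\le1\}$. Put
$$v'=v-\Sigma u,\qquad V=u^\top\Sigma u,\qquad\beta=\max_m(v'_m)_+.$$
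The correlations are nonnegative, so $v'\le v$. First-order optimality gives $\langle u,v'\rangle=\beta$, and hence $\langle u,v\rangle=\beta+V$.

Consider the probability measure with mass $u_m$ at $(m,\frac12)$ and the remaining mass at $(1,0)$. For this measure, Jensen's inequality gives $2\ln\mathcal L\ge(\beta+V)/2$. Since $0\le\Sigma_{mm'}\le1$, we also have $\mathcal E\le1+(e^{1/4}-1)V\le1+0.3V$. Therefore $\Gamma\ge\beta/2+V/5$, which implies
$$4\beta+V\le8\Gamma.\tag{8}$$

**Step 3: reweighting.** Let $P'=N(v',\Sigma)$ and define
$$Q_0(dy)=e^{-4\Gamma}f(y-v')^{-2}P'(dy).$$
By (1), for every real $\lambda$,
$$\int e^{\lambda y_m}dQ_0=e^{-4\Gamma+\lambda v'_m+\lambda^2/2}\,k_m(\lambda).\tag{9}$$
These integrals are finite, because the convex function $\ln f$ has an affine lower bound. By (7) and $v'\le v$, they are at most $e^{\lambda^2/2}$ for $\lambda\ge0$.

In particular, $Q_0$ has mass $1-p\le1$. Jensen's inequality gives $\mathbb Ef(X)^{-2}\ge1$, so $p\le1-e^{-4\Gamma}\le4\Gamma$.

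**Step 4: completion.** The function $f^{-2}$ is log-concave. Prékopa's theorem [23] states that marginals of log-concave functions are log-concave, so $\ln k_m$ is concave. It is nonincreasing because $\Sigma_m\ge0$, and it is differentiable by (9).

Let $R_m$ be the $m$-th marginal of $Q_0/(1-p)$. Bounding $\ln k_m$ in (9) by its tangent at $0$ shows that $R_m$ is $1$-subgaussian, with mean
$$r_m=v'_m+(\ln k_m)'(0)\le\beta.$$
If $r_m\le0$, then $R_m$ is safe. If $r_m>0$, then Lemma 3 applies to $\pi=(1-p)R_m$, by Step 3. Lemma 2 now gives $Q\in\mathcal G$ with $Q\ge e^{-8\Gamma-4\beta}Q_0$.

**Step 5: the divergence.** We have $\mathrm{KL}(P\Vert P')=V/2$. The variational inequality for relative entropy gives
$$\mathbb E_P\ln\big(f(Y-v')^2\big)\le\mathrm{KL}(P\Vert P')+\ln\mathbb Ef(X)^2=V/2.$$
Combining these facts with (8),
$$\mathrm{KL}(P\Vert Q)\le12\Gamma+4\beta+\mathrm{KL}(P\Vert P')+\mathbb E_P\ln\big(f(Y-v')^2\big)\le12\Gamma+4\beta+V\le20\Gamma.$$
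Proposition 3 completes the proof. ∎

### A.6 Proof of Proposition 4

All sums run over the coordinates with $v_m>0$. The root $A$ exists and is unique, because the right side of its equation is positive, continuous and decreasing in $A$. Also $A\ge\gamma^2/2$, since otherwise the equation would give $A\ge\gamma^2e^{-1/4}>\gamma^2/2$. Put $a_m=A/v_m$.

**Lower bound.** Let $\nu$ have mass $w_m=v_m^2e^{-a_m^2}/A$ at $(m,a_m/2)$. These masses sum to $1$, and $\mathcal L(\nu)=e^{A/4}$. Using $e^t-1\le te^t$,
$$\mathcal E(\nu)=1+\sum_mw_m^2(e^{a_m^2/4}-1)\le1+\frac A4\sum_mw_me^{-3a_m^2/4}\le1+\frac A4.$$
Hence $\Gamma\ge A/2-A/4=A/4$.

**Upper bound.** Let $\theta_m=v_m^2/(2A)\le1$ and define
$$\chi(x)=1+\sum_m\theta_me^{-a_m^2}\big(e^{a_mx_m-a_m^2/2}-1\big).$$
For $v_m>0$ and $\lambda\ge0$, convexity of the exponential gives
$$\mathbb E\big[\chi(X)e^{\lambda X_m-\lambda^2/2}\big]\ge1-\theta_m+\theta_me^{\lambda a_m-a_m^2}\ge e^{\theta_m(\lambda a_m-a_m^2)}=e^{(\lambda v_m-A)/2}.$$
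For $v_m\le0$ the expectation equals $1$, so the same final bound holds. Integrating against any $\nu$ and applying Cauchy–Schwarz,
$$\mathcal L(\nu)^2\le e^A\big(\mathbb E[\chi(X)f_\nu(X)]\big)^2\le e^A\,\mathcal E(\nu)\,\mathbb E\chi(X)^2.$$
Finally,
$$\mathbb E\chi(X)^2=1+\sum_m\theta_m^2e^{-2a_m^2}(e^{a_m^2}-1)\le1+\frac14\sum_mv_m^2e^{-a_m^2}=1+\frac A4.$$
Thus $\Gamma\le5A/4$.

**Equal violations.** With $a=A/\gamma$, the equation becomes $ae^{a^2}=s\gamma$. The last claim follows from
$$e^{a^2}\le1+a^2e^{2a^2}\le e^{3a^2}.\qquad∎$$
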